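# A gradient method with momentum that accelerates along curved valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonconvex function whose gradient is $L$-Lipschitz. Lapucci, Liuzzi, Lucidi, Pucci and Sciandrone gave a gradient method with momentum that reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ evaluations. We give a deterministic, parameter-free method that needs
$$O\big(\sqrt{L\Delta}\,\epsilon^{-1}+\sqrt{L/r}\,\Delta\,\epsilon^{-3/2}\big)$$
gradients. Here $\Delta$ is the initial gap, and $r$ is a regularity radius of the objective that can always be taken at least $\epsilon/(4L)$. The bound contains the $O(\epsilon^{-2})$ guarantee and the known accelerated rates for weakly convex functions and for Hölder Hessians.

The radius stays bounded away from zero when the objective is convex in unknown nonlinear coordinates, or along the geodesics of an unknown connection. For these classes we obtain $O(\epsilon^{-3/2})$ without second derivatives. Under gradient domination we obtain the optimal $O(\epsilon^{-1/2})$. To our knowledge, these two rates are new for methods that see only the objective and its gradient.

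## 1 Introduction

The problem addressed here is
$$\min_{x\in\mathbb R^n} f(x),$$
with $f$ continuously differentiable, bounded below and possibly nonconvex. Given a starting point $x_{\rm in}$, we write
$$\mathcal L_0=\{x: f(x)\le f(x_{\rm in})\},\qquad f^*=\inf f,\qquad \Delta=f(x_{\rm in})-f^*.$$
A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.

Lapucci et al. [1] analyze iterations
$$x_{k+1}=x_k-\alpha_k\nabla f(x_k)+\beta_k(x_k-x_{k-1}),\tag{1}$$
whose coefficients come from a two-dimensional model and an Armijo search. Their main theorem has two parts. If $\mathcal L_0$ is compact, all limit points are stationary. If moreover $\nabla f$ is $L$-Lipschitz, an $\epsilon$-stationary point is found within $O(\epsilon^{-2})$ iterations, function values and gradients.

The order $L\Delta\epsilon^{-2}$ cannot be lowered uniformly over this class [2], so a bound of smaller order must depend on the geometry of $f$. The main known results of this kind assume one of two properties:

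- **Small negative curvature.** If $f+\frac\rho2\|\cdot\|^2$ is convex, the leading term becomes $\sqrt{L\rho}\,\Delta\epsilon^{-2}$ [3].
- **A continuous Hessian.** A Lipschitz Hessian gives $\epsilon^{-7/4}$ [4], with an extension to Hölder Hessians in [5]. Lipschitz third derivatives give $\epsilon^{-5/3}$ up to a logarithm [6]. Both exponents are optimal [7].

Neither property survives a change of variables with Lipschitz Jacobian. Bending the valley of a convex function can create negative curvature of order $L$ and a discontinuous Hessian. For such *hidden convex* functions, the guarantees we know of are those of the unaccelerated gradient method [8].

We show that momentum still accelerates in this situation. Theorem 6 applies to every function covered by [1], and expresses the complexity through a radius that the algorithm does not need to know. The resulting orders in $\epsilon$, counted in gradient evaluations, are as follows.

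| Objective (with Lipschitz gradient) | Best bound known to us | This paper |
|---|---|---|
| arbitrary | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Lipschitz Hessian | $\epsilon^{-7/4}$ | $\epsilon^{-7/4}$ |
| convex in unknown coordinates, or along unknown geodesics | $\epsilon^{-2}$ | $\epsilon^{-3/2}$ |
| the same, with $f-f^*\le D\lVert\nabla f\rVert$ | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ |

As in (1), each step combines the current gradient with one momentum vector. That vector is the sum of the gradients since the last restart, not the previous step, so our method is not literally of the form (1). It stores a constant number of vectors.

Section 2 explains the idea, defines the radius and reviews related work. Section 3 studies the momentum steps. Section 4 contains the algorithm and the main theorem. Section 5 estimates the radius for several classes of functions, and Section 6 concludes.

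## 2 The main idea

We begin with an informal argument. Suppose that line searches make each gradient $g_i$ nearly orthogonal to the sum of its predecessors, and that each iteration gains at least $\|g_i\|^2/(2L)$. While the total gain is below $\delta$, every partial sum of the gradients has norm at most about $\sqrt{2L\delta}$.

The classical convex analysis multiplies the last sum by one fixed vector. However, *all* the partial sums are small. Summation by parts therefore lets us multiply each $g_i$ by its own vector $Z(x_i)$, provided that $Z$ varies slowly.

Let $Z$ be a unit field with Lipschitz constant $1/r$ and $\nabla f^TZ\ge\epsilon$. Along a path of $k$ iterations and length at most $r$, we get $k\epsilon\lesssim\sqrt{L\delta}$. If each step gains about $\epsilon$ times its length, a longer path has already gained $\epsilon r$. In both cases, about $\sqrt{Lr/\epsilon}$ iterations produce a decrease of order $\epsilon r$.

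Such a field cannot exist near a stationary point, so the following definition offers two alternatives. We denote closed balls by $B(z,r)$.

**Definition 1.** Let $\epsilon,r>0$, $z\in\mathcal L_0$ and $S=B(z,r)\cap\mathcal L_0$. We call $f$ *$\epsilon$-regular on $B(z,r)$* if at least one of the following conditions holds.

- **(R1)** There is a $(1/r)$-Lipschitz map $Z:S\to\mathbb R^n$ with $\|Z\|\le1$ and $\nabla f^TZ\ge\epsilon/4$ on $S$.
- **(R2)** For each $w\in S$ there is a $2$-Lipschitz map $Z_w:S\to\mathbb R^n$ such that, for all $x\in S$,
$$\|Z_w(x)-(x-w)\|\le\frac{\|x-w\|^2}{r},\qquad f(x)-f(w)\le\nabla f(x)^TZ_w(x)+\frac{\epsilon}{2r}\|x-w\|^2 .$$
- **(R3)** On $B(z,r)$, the gradient $\nabla f$ stays within $\epsilon/4$ of some affine map.

A number $r$ is an *$\epsilon$-regular radius* if this is so for every $z\in\mathcal L_0$ with $\|\nabla f(z)\|>\epsilon$.

The condition that holds may change with $z$, and each condition persists when $r$ decreases. If $\nabla f$ is $L$-Lipschitz, then (R3) with a constant map shows that $\epsilon/(4L)$ is an $\epsilon$-regular radius.

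### 2.1 Related works and open problems

**Subspace methods.** Searching along a sum of gradients goes back to Nemirovski [9] and was developed in [10]. Our line search resembles that of Wolfe's conjugate subgradient method [11]. These works treat convex functions. The two-dimensional method DRSOM [12] has complexity $O(\epsilon^{-3/2})$ for nonconvex $f$, but under a restrictive assumption on the Hessian, as discussed in [1].

**Generalized convexity.** The second inequality in (R2) is a local, weakened form of Hanson's invexity [13], with kernel $Z_w$. Acceleration is known for quasar-convex functions, where the kernel is a multiple of $x-x^*$ [14]. It has also been studied for fields pointing to the nearest minimizer [15]. The invex methods of [16] use the kernel in their updates, and accelerated Riemannian methods such as [17] use the metric. Here the field is nonlinear and appears only in the analysis.

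**Averaged stationarity.** Cutkosky, Mehta and Orabona [18] obtain the order $r^{-1/2}\epsilon^{-3/2}$ for making an *average* of gradients in a ball of radius $r$ small. This does not in general give an $\epsilon$-stationary point.

We borrow three further devices. The summation by parts is the path-length argument of dynamic regret [19]. Accumulating proximal terms to make the gradient small comes from [20] and [3]. Testing the gradient at an average of iterates comes from [4, 5].

## 3 Properties of the momentum steps

Throughout, $p=500$. The method keeps a global estimate $\ell>0$ of the Lipschitz constant, with initial value $\ell_0$. When $\nabla f$ is $L$-Lipschitz we assume $\ell_0\le L$, enlarging $L$ if necessary. One rule overrides all other instructions.

> **Stopping rule.** As soon as a gradient with $\|\nabla f(x)\|\le\epsilon$ is computed, stop and output $x$.

The procedure below acts on $F=f+q$, where $q$ is a quadratic with Hessian $\Lambda I$ and $\Lambda\ge0$. We write $g_k=\nabla F(x_k)$.

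**Procedure MD$(F,z,\sigma,\delta)$.** Set $x_0=z$ and $k=a=0$. If a computed value ever satisfies $F(w)\le F(z)-\delta$, return $w$ at once (*descent exit*). Repeat the following steps.

1. Set $h=1/(\ell+\Lambda)$ and $d_k=g_a+\dots+g_k$.
2. Set $y_k=x_k-hg_k$ and test
$$F(y_k)\le F(x_k)-\tfrac12\|g_k\|\max\{h\|g_k\|,\ \|y_k-x_k\|\}.\tag{T1}$$
3. If $d_k=0$, set $x_{k+1}=y_k$. Otherwise let $\hat d_k=d_k/\|d_k\|$, and call an integer $j\ge0$ *acceptable* if
$$F(y_k-jh\sigma\hat d_k)\le F(y_k)-jh\sigma^2/2 .$$
By trying $j=1,2,4,\dots$ and then bisecting, find an acceptable $j$ for which $j+1$ is not acceptable. Set $x_{k+1}=y_k-jh\sigma\hat d_k$.
4. Compute $g_{k+1}$ and test
$$g_{k+1}^Td_k\le\sigma\|d_k\|.\tag{T2}$$
5. Set $k\leftarrow k+1$. If $F(x_k)\le F(x_a)-\delta/p$, restart the momentum by setting $a\leftarrow k$. Otherwise, if $\sum_{i=a}^{k-1}\|g_i\|^2\le(k-a)^2\sigma^2$, return $x_k$ (*flat exit*).

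Whenever a test fails, the attempt is discarded, $\ell$ is doubled, and the iteration starts again from step 1. The iterations that share a value of $a$ form a *block*.

**Remark 1.** The analysis allows any $y_k$ that passes (T1). One may therefore try first the point given by the two-dimensional model of [1], and keep $x_k-hg_k$ as a fallback.

### 3.1 Decrease and cost

**Proposition 1.** *Assume that $\|\nabla q\|\le\epsilon-\sigma$ on $B(z,2\delta/\sigma)$.*

1. *All iterates lie in $B(z,2\delta/\sigma)$, and every completed iteration satisfies*
$$F(x_k)-F(x_{k+1})\ge\max\Big\{\frac h2\|g_k\|^2,\ \frac\sigma2\|x_{k+1}-x_k\|\Big\}.\tag{2}$$
2. *If $h\ge\underline h$ throughout, there are at most $p\big(1+\sigma^{-1}\sqrt{2\delta/(p\underline h)}\big)$ iterations. Each attempt uses at most one new gradient and $O(\log(2+\delta/(\underline h\sigma^2)))$ function values.*
3. *The procedure ends after finitely many evaluations. If $\nabla f$ is $L$-Lipschitz and $\ell\ge L$, no test fails.*

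*Proof.* (1) Suppose that $x_k$ lies in the ball. The stopping rule has not applied, so $\|g_k\|>\sigma$. By (T1), the passage from $x_k$ to $y_k$ gains at least $\frac h2\|g_k\|^2$, and also at least $\frac\sigma2\|y_k-x_k\|$. Step 3 gains at least $\frac\sigma2\|x_{k+1}-y_k\|$. This proves (2). Before a descent exit the total gain is below $\delta$. Hence the path has length below $2\delta/\sigma$, which closes the induction.

(2) Each block ended by a restart gains at least $\delta/p$, so there are at most $p$ blocks. If a block continues after $m$ iterations, then step 5 and (2) give
$$m^2\sigma^2<\sum_{i=a}^{a+m-1}\|g_i\|^2\le\frac{2\delta}{p\underline h}.$$
This bounds the length of a block. An acceptable $j$ that causes no descent exit satisfies $j<2\delta/(\underline h\sigma^2)$, which bounds the search in step 3.

(3) Since $j$ is acceptable and $j+1$ is not,
$$F(x_{k+1}-h\sigma\hat d_k)>F(x_{k+1})-h\sigma^2/2.\tag{3}$$
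If $\ell\ge L$, then $\nabla F$ is $(1/h)$-Lipschitz, and the descent lemma gives (T1). It also bounds the left side of (3) by $F(x_{k+1})-h\sigma g_{k+1}^T\hat d_k+h\sigma^2/2$, which gives (T2).

Without the Lipschitz assumption, (3) yields a point $\xi$ within $h\sigma$ of $x_{k+1}$ such that $\nabla F(\xi)^T\hat d_k<\sigma/2$. The map $\nabla F$ is uniformly continuous on bounded sets, and the norms $\|g_k\|$ are bounded and exceed $\sigma$. Both tests therefore hold for all sufficiently small $h$, uniformly in $k$. So $h$ stays bounded below, and part 2 applies. ∎

In the Lipschitz case it follows that $\ell\le2L$ always. At most $\lceil\log_2(L/\ell_0)\rceil$ attempts are discarded over all calls, and we omit them from the counts below.

### 3.2 Conditions at a flat exit

The next inequality is the main tool of the paper. It holds for all Lipschitz fields at once.

**Proposition 2.** *Under the assumption of Proposition 1, suppose that MD takes a flat exit, with last block $x_a,\dots,x_k$. Then*
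$$\sum_{i=a}^{k-1}\|x_{i+1}-x_i\|\le\frac{2\delta}{p\sigma},\qquad \Big\|\frac1{k-a}\sum_{i=a}^{k-1}g_i\Big\|\le2\sigma .\tag{4}$$
*Moreover, every $\kappa$-Lipschitz map $Z$ defined at these points satisfies*
$$\frac1{k-a}\sum_{i=a}^{k-1}g_i^TZ(x_i)\le2\sigma\|Z(x_k)\|+\frac{4\kappa\delta}{p}.\tag{5}$$

*Proof.* The block gains less than $\delta/p$, so (2) gives the bound on its length. By (T2),
$$\|d_{i+1}\|^2\le(\|d_i\|+\sigma)^2+\|g_{i+1}\|^2\qquad(a\le i\le k-2).$$
Induction and the triangle inequality in $\mathbb R^2$ give
$$\|d_i\|\le(i-a)\sigma+\Big(\sum_{j=a}^i\|g_j\|^2\Big)^{1/2}\le2(k-a)\sigma\qquad(a\le i<k),$$
where the last step uses the exit test. The case $i=k-1$ completes (4). Finally,
$$\sum_{i=a}^{k-1}g_i^TZ(x_i)=d_{k-1}^TZ(x_k)+\sum_{i=a}^{k-1}d_i^T\big(Z(x_i)-Z(x_{i+1})\big).$$
Inserting the bounds on $\|d_i\|$ and on the length proves (5). ∎

A first consequence is Nesterov's rate for any invex function with a bounded Lipschitz kernel. Only bounds on the kernel are needed.

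**Proposition 3.** *Let $\nabla f$ be $L$-Lipschitz and $f(z)-f^*\le\zeta$. Suppose that on $\{f\le f(z)\}$ there is a $\kappa$-Lipschitz map $Z$, with $\kappa\ge1$, such that $\|Z\|\le D$ and $\nabla f^TZ\ge f-f^*$. Given $\zeta$, $\kappa$ and $D$, a point with $f-f^*\le\zeta/2$ can be found in $O\big(\kappa+\sqrt{\kappa LD^2/\zeta}\big)$ iterations.*

*Proof.* Take $q=0$, $\epsilon=\sigma=\zeta/(8D)$ and $\delta=p\zeta/(16\kappa)$. Call MD from $z$, and call it again from its output after every descent exit. There are at most $1+\zeta/\delta=O(\kappa)$ calls. By Proposition 1, each takes $O(1+\sqrt{LD^2/(\kappa\zeta)})$ iterations. If the stopping rule applies, the gap is at most $D\epsilon=\zeta/8$. At a flat exit, (5) and monotonicity bound the gap by $2\sigma D+4\kappa\delta/p=\zeta/2$. ∎

## 4 Algorithmic model

The complete method works in cycles, each with a center $z$ and a trial radius $r$:

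- (a) MD attempts to decrease $f$ by a fixed multiple of $\epsilon r$.
- (b) After a flat exit, proximal terms of growing weight are added in order to reach a stationary point nearby.
- (c) The radius is doubled if the desired decrease was obtained, and halved otherwise.

The parameters of round $t=0,1,\dots$ of a cycle are
$$\sigma_t=\frac{\epsilon}{5p\,2^t},\qquad\lambda_t=\frac{4^t\epsilon}{r},\qquad\delta_t=\frac{p\sigma_t^2}{\lambda_t},\qquad R_t=\frac{2\delta_t}{\sigma_t}=\frac{2r}{5\cdot8^t}.$$
In particular, $\delta_0=\epsilon r/(25p)$.

**Algorithm 1.** Input: $x_{\rm in}$, $\epsilon>0$, $\ell_0>0$.

1. Set $z=x_{\rm in}$ and $\ell=\ell_0$. Double $\ell$ until $f(z-\nabla f(z)/\ell)\le f(z)-\|\nabla f(z)\|^2/(2\ell)$. Set $r=\epsilon/\ell$.
2. Start a cycle with $z_0=z$ and $F_0=f$. For $t=0,1,\dots$, call MD$(F_t,z_t,\sigma_t,\delta_t)$.
   - At a descent exit, let $w$ be the returned point and go to step 3.
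   - At a flat exit, let $z_{t+1}$ be the returned point and set $F_{t+1}=F_t+\frac{\lambda_{t+1}}2\|\cdot-z_{t+1}\|^2$. If $t=0$, also evaluate $\nabla f$ at the average $\bar x$ of the points $x_a,\dots,x_{k-1}$ of the last block.
3. If $f(w)\le f(z)-\delta_0$, the cycle *succeeds* and $r\leftarrow2r$. Otherwise it *fails* and $r\leftarrow r/2$. Set $z\leftarrow w$ and go to step 2.

The algorithm ends only through the stopping rule. We first bound the work in one cycle.

**Proposition 4.** *Put $q_t=F_t-f$. In every round that is executed, $\|\nabla q_t\|\le\epsilon/2$ on $B(z_t,R_t)$, and the iterates lie in $B(z,r)\cap\mathcal L_0$. Round $t$ cannot take a flat exit if*
$$\|\nabla f(x)-\nabla f(z_t)\|\le\epsilon/4\quad\text{for all }x\in B(z_t,R_t).\tag{6}$$
*If $\nabla f$ is $L$-Lipschitz and $u=Lr/\epsilon$, the cycle uses $O(1+\sqrt u)$ iterations and gradients, with $O(\log(2+u))$ function values per iteration.*

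*Proof.* We argue by induction on $t$. Proposition 1 for the earlier rounds gives $\|z_{i+1}-z_i\|\le R_i$ for $i<t$. Hence every $x\in B(z_t,R_t)$ satisfies $\|x-z_i\|\le\frac87R_i$ for $i\le t$. In particular $x\in B(z,r)$, and
$$\|\nabla q_t(x)\|\le\frac87\sum_{i=1}^t\lambda_iR_i\le\frac{16}{35}\epsilon\le\frac\epsilon2\le\epsilon-\sigma_t .$$
So Propositions 1 and 2 apply to round $t$. Since $F_{i+1}(z_{i+1})=F_i(z_{i+1})\le F_i(z_i)$, we have
$$F_t(z_t)\le f(z).\tag{7}$$
As $f\le F_t$, the iterates and the point $w$ lie in $\mathcal L_0$.

Under (6), every $g_i$ is within $3\epsilon/4$ of $\nabla f(z_t)$, whose norm exceeds $\epsilon$. Any average of the $g_i$ then has norm above $\epsilon/4>2\sigma_t$. By (4), a flat exit is impossible.

In the Lipschitz case, a round $t\ge1$ is therefore executed only if $LR_{t-1}>\epsilon/4$, that is, only if $8^{t-1}<8u/5$. So there are $O(\log(2+u))$ rounds. In such a round,
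$$\Lambda=\lambda_1+\dots+\lambda_t\le\tfrac43\,4^tL/u<9L.$$
Thus $h\ge1/(11L)$ in all rounds. By Proposition 1, round $t$ takes at most $p(1+2^{-t}\sqrt{22u})$ iterations, each with $O(\log(2+u))$ function values. Summing over $t$ completes the proof. ∎

Next we show that a failure proves the radius to be too large.

**Proposition 5.** *If $f$ is $\epsilon$-regular on $B(z,r)$, the cycle either succeeds or is ended by the stopping rule.*

*Proof.* Suppose that the cycle fails. A descent exit in round 0 is a success, so round 0 took a flat exit. We treat the three conditions in turn.

Under (R1), inequality (5) in round 0 gives
$$\frac\epsilon4\le2\sigma_0+\frac{4\delta_0}{pr}=\frac{2\epsilon}{5p}+\frac{4\epsilon}{25p^2},$$
which is false.

Under (R3), the vector $\nabla f(\bar x)$ is within $\epsilon/2$ of the average of the gradients in the last block. By (4), $\|\nabla f(\bar x)\|\le\epsilon/2+2\sigma_0\le\epsilon$. The stopping rule would therefore have applied.

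Now assume (R2). Let $w$ come from a descent exit in round $t+1$, where $t\ge0$. By (7),
$$f(w)+\frac{\lambda_1}2\|w-z_1\|^2\le F_{t+1}(w)\le f(z).$$
Failure then implies $\|w-z_1\|^2<2\delta_0/\lambda_1=r^2/(50p)$. Since $\|z_1-z\|\le2r/5$, we obtain $w\in B(z,r)\cap\mathcal L_0$. The field $Z_w$ is therefore available.

Let $x_i$ belong to the last block of round $t$. Convexity of $q_t$, the bound $\|\nabla q_t(x_i)\|\le\epsilon/2$ and the first inequality in (R2) give
$$q_t(x_i)-q_t(w)\le\nabla q_t(x_i)^TZ_w(x_i)+\frac\epsilon{2r}\|x_i-w\|^2 .$$
We add the second inequality in (R2), and use $F_t(z_{t+1})\le F_t(x_i)$ and $\epsilon/r\le\lambda_t$. This yields
$$F_t(z_{t+1})-F_t(w)\le g_i^TZ_w(x_i)+\lambda_t\|x_i-w\|^2 .\tag{8}$$

Put $e=\|w-z_{t+1}\|$ and $b=\sigma_t/\lambda_t$, so that $\delta_t/p=\lambda_tb^2$. By (4), $\|x_i-w\|\le e+2b$. Since $Z_w(w)=0$, we also have $\|Z_w(z_{t+1})\|\le2e$. Averaging (8) and applying (5) with $\kappa=2$, we get
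$$F_t(z_{t+1})-F_t(w)\le\lambda_t\big(4be+8b^2+(e+2b)^2\big).$$
The new proximal term vanishes at $z_{t+1}$ and equals $2\lambda_te^2$ at $w$. Hence
$$F_{t+1}(z_{t+1})-F_{t+1}(w)\le\lambda_t(12b^2+8be-e^2)\le28\lambda_tb^2<\frac p{16}\lambda_tb^2=\delta_{t+1}.$$
This contradicts the descent exit in round $t+1$. ∎

We can now state the main result.

**Theorem 6.**

1. *If $f$ is continuously differentiable and $\mathcal L_0$ is compact, Algorithm 1 stops after finitely many evaluations at an $\epsilon$-stationary point of $\operatorname{conv}\mathcal L_0$. Its outputs for tolerances tending to zero therefore have limit points, all of which are stationary.*
2. *Let $\nabla f$ be $L$-Lipschitz, let $\|\nabla f(x_{\rm in})\|>\epsilon$, and let $r_*$ be any $\epsilon$-regular radius. Then Algorithm 1 stops within*
$$O\left(\frac{\sqrt{L\Delta}}{\epsilon}+\sqrt{\frac L{r_*}}\,\frac{\Delta}{\epsilon^{3/2}}\right)\tag{9}$$
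*iterations and gradient evaluations. The number of function values is at most (9) multiplied by $O(\log(2+Lr_*/\epsilon))$. All constants are absolute. In particular, all three counts are always $O(L\Delta\epsilon^{-2})$.*

*Proof.* (1) By uniform continuity, there is $r_*>0$ such that $\|\nabla f(x)-\nabla f(z)\|\le\epsilon/4$ whenever $z\in\mathcal L_0$ and $\|x-z\|\le r_*$. Condition (6) then holds once $R_t\le r_*$. So each cycle has finitely many rounds, and each round is finite by Proposition 1.

By (R3) and Proposition 5, no cycle with $r\le r_*$ fails. The radii are therefore bounded away from zero, and each success gains at least a fixed amount. Hence there are finitely many successes, and then finitely many failures. Gradients are evaluated only at points of $\mathcal L_0$ and at averages of such points, so the output lies in $\operatorname{conv}\mathcal L_0$.

(2) Put $Q=L\Delta/\epsilon^2$, and describe each cycle by $u=Lr/\epsilon$. Step 1 gives $\epsilon^2/(2\ell)\le\Delta$. The first value $u_0=L/\ell$ thus lies in $[1/2,2Q]$, and $Q\ge1/4$. Define
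$$u_*=\min\big\{Q,\ \max\{1/4,\ Lr_*/\epsilon\}\big\}.$$
By Proposition 5, no cycle with $u\le u_*$ fails. It follows that $u\ge1/8$ always, and that each value $u\le u_*/2$ occurs at most once.

A successful cycle gains at least $u\epsilon^2/(25pL)$, and $f(z)$ never increases. So the values $u$ of the successful cycles sum to at most $25pQ$.

For counting purposes, regard the last cycle as a failure. Passages from $u$ to $u/2$ alternate with passages from $u/2$ to $u$. Hence the failures at a value $u$ outnumber the successes at $u/2$ by at most one, and can do so only if $u\le u_0$. Summing over all cycles gives
$$\sum u\le75pQ+2u_0=O(Q).$$
We split the cycles at $u_*/2$. The small values form part of a geometric sequence, so
$$\sum\sqrt u\le O(\sqrt{u_*})+\sqrt{2/u_*}\,\sum u=O(Q/\sqrt{u_*}),$$
where we used $u_*\le Q$. By Proposition 4, this bounds the iterations and gradients. It implies (9), because $Q/\sqrt{u_*}\le\sqrt Q+Q\sqrt{\epsilon/(Lr_*)}$.

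The function $\log(2+u)/\sqrt u$ is decreasing. The same splitting therefore bounds $\sum\sqrt u\log(2+u)$ by $O(Q\log(2+u_*)/\sqrt{u_*})$, which counts the function values. The last assertion is the case $r_*=\epsilon/(4L)$. ∎

## 5 Estimates of the regular radius

In this section $\nabla f$ is $L$-Lipschitz. Algorithm 1 is given none of the structure described below.

### 5.1 Weak convexity and Hölder Hessians

If $f+\frac\rho2\|\cdot\|^2$ is convex, then (R2) holds with $Z_w(x)=x-w$ and $r_*=\epsilon/\rho$. The second term of (9) becomes $\sqrt{L\rho}\,\Delta\epsilon^{-2}$, as in [3].

If $\|\nabla^2f(x)-\nabla^2f(x')\|\le H\|x-x'\|^\nu$, then (R3) holds with $r_*=(\epsilon/(4H))^{1/(1+\nu)}$. The second term of (9) becomes
$$\sqrt L\,H^{\frac1{2+2\nu}}\,\Delta\,\epsilon^{-\frac{4+3\nu}{2+2\nu}},$$
as in [5]. For $\nu=1$ this is of order $\epsilon^{-7/4}$.

**Remark 2.** Let $\rho\le L$, and let $\epsilon^2$ be at most a small multiple of $\rho\Delta$. Methods that move in the span of the observed gradients need $\Omega(\sqrt{L\rho}\,\Delta\epsilon^{-2})$ gradients on some $\rho$-weakly convex function; this is the one-summand case of [21]. Taking $\rho=\epsilon/r_*$ shows that, in this range, no such method improves the dependence of (9) on $L$, $\Delta$, $\epsilon$ and $r_*$.

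### 5.2 Convexity in unknown coordinates

**Proposition 7.** *Let $f=\psi+\phi\circ c$, with $\psi$, $\phi$ and $c$ differentiable. Assume that:*

- *$\phi:\mathbb R^m\to\mathbb R$ is convex;*
- *the Jacobian $J$ of $c:\mathbb R^n\to\mathbb R^m$ is $M$-Lipschitz, and $JJ^T\succeq s^2I$ on $\mathcal L_0$ for some $s>0$;*
- *$\psi+\frac{\rho_0}2\|\cdot\|^2$ is convex for some $\rho_0\ge0$, and $\|\nabla\psi\|\le G$ on $\mathcal L_0$.*

*Put $K=M/s$ and $\rho=\rho_0+GK$. Then every $r\le\min\{1/(4K),\epsilon/\rho\}$ is an $\epsilon$-regular radius. Consequently, Algorithm 1 needs*
$$O\big(\sqrt{L\Delta}\,\epsilon^{-1}+\sqrt{LK}\,\Delta\,\epsilon^{-3/2}+\sqrt{L\rho}\,\Delta\,\epsilon^{-2}\big)$$
*gradients. If $\psi=0$, the last term is absent.*

*Proof.* We verify (R2). With $J^+$ denoting the pseudoinverse, define for $x,w\in S$
$$E(x)=c(w)-c(x)-J(x)(w-x),\qquad Z_w(x)=x-w-J(x)^+E(x).$$
Then $\|Z_w(x)-(x-w)\|\le\frac K2\|x-w\|^2$ and $J(x)Z_w(x)=c(x)-c(w)$. The assumptions on $\phi$ and $\psi$ give
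$$\phi(c(x))-\phi(c(w))\le\nabla(\phi\circ c)(x)^TZ_w(x),$$
$$\psi(x)-\psi(w)\le\nabla\psi(x)^TZ_w(x)+\frac\rho2\|x-w\|^2 .$$
Both inequalities in (R2) follow.

It remains to bound the Lipschitz constant of $Z_w$. Distances in $S$ are at most $2r$, so $\|E\|\le2Mr^2$. The identity
$$E(x)-E(x')=\big[c(x')-c(x)-J(x)(x'-x)\big]+\big(J(x')-J(x)\big)(w-x')$$
shows that $E$ is $3Mr$-Lipschitz. Matrices $A,B$ of full row rank satisfy
$$B^+-A^+=-B^+(B-A)A^++(I-B^+B)(B-A)^T(A^+)^TA^+,$$
so $J^+$ is $(2M/s^2)$-Lipschitz on $S$. The Lipschitz constant of $Z_w$ is thus at most $1+3Kr+4K^2r^2\le2$. ∎

The modulus $\rho$ does not involve $\phi$. By contrast, the ordinary weak convexity modulus of $f$ can be of order $M\sup\|\nabla\phi\|$. The difference matters for penalty functions, where $\phi$ carries a large weight.

### 5.3 Convexity along unknown geodesics

Let $\Gamma_x:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, for $x\in\mathbb R^n$, be bilinear maps, such as the Christoffel symbols of a Riemannian metric. A *geodesic* is a solution of $\gamma''+\Gamma_\gamma(\gamma',\gamma')=0$.

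**Proposition 8.** *Assume that $\|\Gamma_x\|\le K$ and $\|\Gamma_x-\Gamma_{x'}\|\le K^2\|x-x'\|$ for all $x,x'$. If $f$ is convex along every geodesic, then $r=1/(10K)$ is an $\epsilon$-regular radius for every $\epsilon$. Consequently, Algorithm 1 needs $O(\sqrt{L\Delta}\,\epsilon^{-1}+\sqrt{LK}\,\Delta\,\epsilon^{-3/2})$ gradients.*

*Proof.* Fix $x,w\in S$. For a continuous $v:[0,1]\to\mathbb R^n$ with $\|v\|_\infty\le4r$, put $\gamma(t)=w-\int_t^1v$ and
$$(Tv)(t)=w-x-\int_0^1\!\!\int_\theta^t\Gamma_{\gamma(\tau)}(v(\tau),v(\tau))\,d\tau\,d\theta .$$
Since $\int_0^1|t-\theta|\,d\theta\le1/2$, we have $\|Tv\|_\infty\le2r+8Kr^2\le4r$. The Lipschitz constant of $T$ is at most $4Kr+8K^2r^2\le1/2$.

Let $v$ be the fixed point of $T$. The double integral has zero mean in $t$, so $\int_0^1v=w-x$. Hence $\gamma$ is a geodesic from $x$ to $w$. The point $x$ enters $T$ only through the term $w-x$. Therefore $v$ is a $2$-Lipschitz function of $x$, and it vanishes for $x=w$.

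Set $Z_w(x)=-v(0)$. This map is $2$-Lipschitz, and
$$\|Z_w(x)-(x-w)\|\le\tfrac K2\|v\|_\infty^2\le2K\|x-w\|^2 .$$
Convexity of $f\circ\gamma$ gives $f(x)-f(w)\le\nabla f(x)^TZ_w(x)$. Thus (R2) holds. ∎

### 5.4 Optimal rates under gradient domination

Suppose now that $\mathcal L_0$ is compact and that
$$f(x)-f^*\le D\|\nabla f(x)\|\qquad\text{on }\operatorname{conv}\mathcal L_0 .\tag{10}$$
Let $x^*$ be a minimizer. For $f=\phi\circ c$, with $JJ^T\succeq s^2I$ on $\operatorname{conv}\mathcal L_0$, convexity of $\phi$ gives (10) with $D$ equal to the maximum of $\|c(x)-c(x^*)\|/s$ over that set. In the setting of Proposition 8, (10) holds if each point of that set is joined to $x^*$ by a geodesic on $[0,1]$ with initial speed at most $D$.

We run Algorithm 1 with tolerances $\epsilon_j=2^{-j}\|\nabla f(x_{\rm in})\|$ for $j=1,2,\dots$, keeping $\ell$ from one run to the next. Each new run starts from the previous output or the previous starting point, whichever has the smaller value.

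**Proposition 9.** *Assume (10), together with the hypotheses of Proposition 7 with $\psi=0$ or those of Proposition 8. For every $\epsilon<\|\nabla f(x_{\rm in})\|$, this scheme finds a point with $\|\nabla f\|\le\epsilon$ and $f-f^*\le D\epsilon$ within*
$$O\Big(\sqrt{LD(1+KD)/\epsilon}\Big)$$
*gradient evaluations.*

*Proof.* By (10), run $j$ starts with a gap of at most $2D\epsilon_j$. Its level set lies in $\mathcal L_0$, so the radius estimates remain valid. By (9), its cost is $O(1+\sqrt{LD(1+KD)/\epsilon_j})$. The inequalities $\|\nabla f(x_{\rm in})\|^2\le2L\Delta\le2LD\|\nabla f(x_{\rm in})\|$ give $\epsilon_j\le LD$, so the term $1$ can be dropped. Summing the geometric series up to the first $j$ with $\epsilon_j\le\epsilon$ proves the claim. ∎

After $N$ gradient evaluations, both the gradient norm and the gap are therefore $O(N^{-2})$. This exponent is optimal already for convex functions [22], which form the case $K=0$.

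## 6 Conclusions

Under the hypotheses of [1], we replaced the bound $O(\epsilon^{-2})$ by the bound (9). It is never of larger order, and it is optimal among span methods in terms of the regular radius. It extends acceleration to objectives whose convexity is hidden by an unknown nonlinear map or connection. The proofs rest on one fact: small partial sums of gradients can be tested against any Lipschitz vector field.

The result has several limits. Global convergence is stated for the outputs of the method, not for every inner iterate. Function values carry a logarithmic factor in the accelerated regimes. We do not recover the exponent $5/3$ for Lipschitz third derivatives. The constants are large and have not been optimized, and we report no experiments. Finally, we do not know whether (9) can be attained by iterations exactly of the form (1).
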